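\documentclass[a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Sharp exponents for the EM scheme of stable SDEs]
{The Euler--Maruyama scheme for stable SDEs under one-point dissipativity: worst-case Wasserstein order $\alpha-1$, the sharp dimension exponent, and a refinement that improves both}
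\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $\dif X_t=b(X_t)\dif t+A\dif Z_t$ in $\R^d$, where $Z$ is a rotationally invariant $\alpha$-stable process with $1<\alpha<2$, $A$ is invertible, and $b$ is Lipschitz with $\langle x,b(x)\rangle\le-\theta|x|^2+Kd$. We study the Euler--Maruyama scheme with constant or slowly decreasing steps $\gamma_n$. Up to logarithms and a term that decays exponentially in time, its distance to the invariant measure is $O(d\gamma_n)$ in total variation and $O(d^{3/2}\gamma_n+d^{\alpha/2}\gamma_n^{\alpha-1})$ in the Wasserstein-1 distance.

The order $\alpha-1$ cannot be improved for this class. For each $\eta>0$ we construct a smooth drift on $\R^2$, with bounded derivatives, whose long-time Wasserstein-1 error is at least $\gamma_n^{\alpha-1+\eta}$. The power of $d$ in total variation cannot be improved either. With such steps, the worst-case number of iterations needed for a fixed small accuracy has exponent exactly $1+\alpha/2$ in $d$. In both lower bounds the Lipschitz constant is large but independent of $d$ and $\gamma_n$.

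We then subdivide the steps near large jumps of the noise, which multiplies the expected number of drift evaluations by a constant. Under the same assumptions, and up to the same terms, the refined scheme has order one in both distances, and the exponent $1+\alpha/2$ falls to $1/2+3\alpha/4$.
\end{abstract}

\maketitle

\section{Introduction and main results}

Fix $\alpha\in(1,2)$. Our object is the invariant measure $\nu$ of the stochastic differential equation (SDE)
\begin{equation}\label{SDE}
\dif X_t=b(X_t)\dif t+A\dif Z_t,\qquad X_0=x\in\R^d,
\end{equation}
where $Z$ is the L\'evy process with $\E e^{i\langle\xi,Z_t\rangle}=e^{-t|\xi|^\alpha}$. Given step sizes $\gamma_k>0$ and nodes $t_k=\gamma_1+\dots+\gamma_k$, $t_0=0$, the Euler--Maruyama (EM) scheme is
\begin{equation}\label{EM}
Y_{t_k}=Y_{t_{k-1}}+\gamma_kb(Y_{t_{k-1}})+A(Z_{t_k}-Z_{t_{k-1}}),\qquad Y_0=x.
\end{equation}

We also introduce a second scheme. Write $Z_t=W_{S_t}$, where $W$ is a standard Brownian motion in $\R^d$ and $S$ is an independent subordinator with $\E e^{-\lambda S_t}=e^{-t(2\lambda)^{\alpha/2}}$. Let $J$ be the compound Poisson process formed by the jumps of $S$ larger than $1$. With $\theta$ as in Assumption \ref{A1} below, put
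\begin{equation}\label{refine}
\Theta_t=1+\int_0^te^{-\theta(t-s)}\dif J_s,\qquad M_k=\big\lceil\Theta_{t_k+2}^{1/2}\big\rceil .
\end{equation}
The \emph{refined scheme} $\tilde Y$ is the EM scheme on the grid obtained by cutting each $[t_{k-1},t_k]$ into $M_k$ equal parts. To run it, one first samples $J$, which fixes the grid. One then samples the increments of $S-J$, for which exact methods exist \cite{DLQ}, and those of $W$.

\subsection{Motivations and related work}

Chen, Deng, Schilling and Xu \cite{CDSX} estimated the Wasserstein-1 bias of \eqref{EM} for constant steps. Chen, Jin, Xiao and Xu \cite{CJXX} treated decreasing steps, following the Brownian theory of Pag\`es and Panloup \cite{PP}. They obtained the order $1/\alpha$ for Lipschitz drifts, and every order below one when the second derivatives of $b$ are bounded. With high-dimensional sampling in mind, they tracked the dimension, and their constants grow doubly exponentially in $d$. Both \cite{CDSX} and \cite{CJXX} assume the two-point condition
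\begin{equation}\label{twopoint}
\langle x-y,b(x)-b(y)\rangle\le-\theta_1|x-y|^2+K_1,\qquad x,y\in\R^d.
\end{equation}

Condition \eqref{twopoint} forces any two distant trajectories to approach each other. The usual hypothesis in non-convex sampling is the weaker one-point condition, which only pulls each trajectory towards the origin. For stable noise and dissipative H\"older coefficients, rates in a \emph{bounded} Wasserstein distance are proved in \cite{CXZZ}. For Brownian noise, Chak \cite{Chak} showed that under the one-point condition any sampler needs, in general, exponentially many evaluations in $d$. We ask what the order of \eqref{EM} in $W_1$ is under the one-point condition, and how many steps it needs in dimension $d$.

The noise is additive and non-degenerate, so one might expect order one, at least for smooth drifts. This is false: the worst-case order is $\alpha-1$, which tends to zero as $\alpha\downarrow1$. The reason is as follows. At distance $R$ from the origin, the Euler polygon departs from the flow of $b$ by about $\gamma R$. For $R\gg1/\gamma$ the small jumps no longer hide this error, and an unstable direction can magnify it almost to size $R$. The process spends a fraction $R^{-\alpha}$ of its time at that distance, so the bias is about $R^{1-\alpha}\approx\gamma^{\alpha-1}$. In high dimension, a jump of length about $d$ occurs once per relaxation time, and a bistable coordinate can store the error made on the way back. This forces $\gamma\lesssim1/d$. Both effects come from rare excursions, and the refinement \eqref{refine} is designed to resolve them.

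Our proofs use several known ideas. Conditioning on $S$ is due to Zhang \cite{Zhang}, and Lemma \ref{L:harnack} is a form of the log-Harnack inequality of Wang and Wang \cite{WW}. Lemma \ref{L:mix} follows the proof of Harris' theorem in \cite{HM}. We pass from mean square errors to relative entropy by the shifted chain rule of Altschuler and Chewi \cite{AC}. Weights of exponent below $\alpha-1$ were used for stable noise in \cite{SGYZ}. Pedrotti and Whalley \cite{PW} proved a bias of order $\sqrt d\,\gamma$ for Brownian noise and strongly convex potentials with Lipschitz gradient, using reversibility and stationarity. We have neither property, and Lemma \ref{L:strong} instead combines a forward--backward martingale decomposition in the spirit of \cite{LZ} with a bound on mutual information. Grids adapted to the jumps have been used on finite time intervals, for instance in \cite{KT}. We do not treat the Pareto scheme of \cite{CDSX,CJXX}.

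\subsection{Notations}

We write $\Law(\cdot)$ for the law, $\KL$ for relative entropy and $(P_t)$ for the semigroup of \eqref{SDE}. For a signed measure $\sigma$ and $q\ge0$, set
\[
V(x)=(1+|x|^2/d)^{1/2},\qquad\|\sigma\|_q=\int V^q\,\dif|\sigma| .
\]
Then $\TV(\mu,\mu')=\frac12\|\mu-\mu'\|_0$ and $W_1(\mu,\mu')\le\sqrt d\,\|\mu-\mu'\|_1$. The symbols $\E^S$ and $\Law^S$ denote expectation and law given the whole path of $S$. Constants $c,C>0$ depend only on $\alpha$ and on $L,\theta,K,\Lambda$ below, and never on $d$. We write $f\asymp g$ if $cg\le f\le Cg$. Recall that $S_t$ has the law of $t^{2/\alpha}S_1$, that $\PP(S_1>u)\asymp u^{-\alpha/2}$ for $u\ge1$, and that $S_1$ has all negative moments.

\subsection{Assumptions and main results}

\begin{assumption}\label{A1}
There are $L,\theta,K,\Lambda>0$ such that $\|A\|_{\rm op},\|A^{-1}\|_{\rm op}\le\Lambda$ and
\[
|b(x)-b(y)|\le L|x-y|,\qquad\langle x,b(x)\rangle\le-\theta|x|^2+Kd,\qquad x,y\in\R^d.
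\]
\end{assumption}

Condition \eqref{twopoint} implies the second inequality, with $K$ independent of $d$ whenever $K_1+|b(0)|^2=O(d)$.

\begin{assumption}\label{A2}
The steps satisfy $\gamma_1\le\gamma_*:=\min\{\frac14,\frac{\theta}{2L^2}\}$ and, for some $\omega\in[0,\frac12]$,
\[
0\le\gamma_k-\gamma_{k+1}\le\omega\gamma_{k+1}^2,\qquad k\ge1.
\]
\end{assumption}

This is a non-asymptotic form of the step condition in \cite{PP,CJXX}, and it allows constant steps. It implies
\begin{equation}\label{steps}
\gamma_k\le2\gamma_{k+1},\qquad\gamma_n\le\gamma_k\le\gamma_ne^{\omega(t_n-t_k)}\quad(k\le n).
\end{equation}
We put $\hat\gamma_n=\gamma_n\log(1/\gamma_n)$.

\begin{theorem}\label{T:upper}
Under Assumption \ref{A1}, equation \eqref{SDE} has a unique invariant probability measure $\nu$. There are $c_0\in(0,1]$ and $C$, independent of $d$, with the following property. Let $\rho=c_0d^{-\alpha/2}$ and let Assumption \ref{A2} hold with $\omega\le\rho/4$. Then, for all $x\in\R^d$ and $n\ge1$,
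\begin{align}
\TV(\Law(Y_{t_n}),\nu)&\le CV(x)^2\big(e^{-\rho t_n}+d\,\hat\gamma_n\big),\label{mainTV}\\
W_1(\Law(Y_{t_n}),\nu)&\le CV(x)^2\big(\sqrt d\,e^{-\rho t_n}+d^{3/2}\hat\gamma_n+d^{\alpha/2}\hat\gamma_n^{\,\alpha-1}\big).\label{mainW}
\end{align}
\end{theorem}

The exponent $\alpha-1$ in \eqref{mainW} is optimal, even among smooth drifts.

\begin{theorem}\label{T:order}
Let $\eta>0$, $d=2$, $A=I$ and $x=0$. There are $\gamma_0>0$ and a $C^\infty$ drift $b$, which satisfies Assumption \ref{A1} and has bounded derivatives of every positive order, such that
\[
W_1(\Law(Y_{t_n}),\nu)\ge\gamma_n^{\alpha-1+\eta}
\]
whenever the steps satisfy Assumption \ref{A2}, $\gamma_n\le\gamma_0$ and $t_n\ge\log(1/\gamma_n)$.
\end{theorem}

If $\gamma_n\to0$, the last two conditions hold for all large $n$, by \eqref{steps}. The next theorem shows that the powers $d$ in \eqref{mainTV} and $d^{3/2}$ in \eqref{mainW} are optimal too.

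\begin{theorem}\label{T:dim}
Let $\eta\in(0,1)$ and $A=I$. There are $L,\theta,K,d_0$, depending only on $\alpha$ and $\eta$, with the following property. Let $d\ge d_0$, let Assumption \ref{A2} hold with $\omega\le d^{-\alpha/2}$, and suppose that
\[
\gamma_n\ge d^{-1+\eta}\qquad\text{or}\qquad n\le d^{1+\alpha/2-\eta}.
\]
Then, for some drift satisfying Assumption \ref{A1} and some $x$ with $|x|=\sqrt d$,
\[
\TV(\Law(Y_{t_n}),\nu)\ge\tfrac13,\qquad W_1(\Law(Y_{t_n}),\nu)\ge\tfrac17\sqrt d .
\]
\end{theorem}

The refined scheme escapes both lower bounds.

\begin{theorem}\label{T:refined}
Under the hypotheses of Theorem \ref{T:upper}, the computation of $\tilde Y_{t_n}$ uses at most $Cn$ evaluations of $b$ on average, and
\[
\TV(\Law(\tilde Y_{t_n}),\nu)+\frac{W_1(\Law(\tilde Y_{t_n}),\nu)}{\sqrt d}\le CV(x)^2\big(e^{-\rho t_n}+d^{\frac12+\frac\alpha4}\,\hat\gamma_n\big).
\]
\end{theorem}

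\begin{remark}
(i) The steps $\gamma_k=(\gamma_*^{-1}+\rho(k-1)/8)^{-1}$ are admissible with $\omega=\rho/4$. They satisfy $\gamma_n\le Cd^{\alpha/2}/n$ and, by \eqref{steps}, $e^{-\rho t_n}\le C\gamma_n$. Let $|x|\le\sqrt d$ and ignore logarithms. Then \eqref{EM} reaches total variation error $\eps$ in $O(d^{1+\alpha/2}/\eps)$ steps, which matches the exponent in Theorem \ref{T:dim}. The refined scheme reaches total variation error $\eps$ and $W_1$-error $\eps\sqrt d$ with $O(d^{1/2+3\alpha/4}/\eps)$ evaluations on average.

(ii) By Theorem \ref{T:order}, the rates of \cite{CJXX} for \eqref{EM} depend on \eqref{twopoint}. Under Assumption \ref{A1}, the rate for smooth drifts fails for every $\alpha$, and the order $1/\alpha$ fails when $\alpha<(1+\sqrt5)/2$.

(iii) The lower bounds concern exponents over the whole class: in both constructions $L/\theta$ grows as $\eta\downarrow0$, and the drift is not required to be a gradient. We do not determine the exponents for a fixed ratio $L/\theta$. Nor do we claim optimality for the logarithms, for the factor $d^{\alpha/2}$ in \eqref{mainW}, or for the power of $d$ in Theorem \ref{T:refined}.
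\end{remark}

Section \ref{S2} derives Theorems \ref{T:upper} and \ref{T:refined} from five lemmas, which are proved in Section \ref{S3}. Appendices \ref{AppA} and \ref{AppB} contain the two lower bounds.

\section{Proof of Theorems \ref{T:upper} and \ref{T:refined}}\label{S2}

In Sections \ref{S2} and \ref{S3}, Assumptions \ref{A1} and \ref{A2} are in force, and $Y$ denotes either scheme unless we specify one. Its \emph{grid} consists of the nodes $t_k$ and, for the refined scheme, the added points. Given $S$, the grid is deterministic and $Z$ has independent Gaussian increments. Let $\underline r$ be the last grid point not exceeding $r$, and set
\[
Y_r=Y_{\underline r}+(r-\underline r)b(Y_{\underline r})+A(Z_r-Z_{\underline r}).
\]
Let $X_{s,t}$ be the solution of \eqref{SDE} at time $t$, started from $Y_s$ at time $s$ and driven by the same noise. Thus $X_{0,t}=X_t$ and $X_{t,t}=Y_t$. Finally, put
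\[
p=\frac{\alpha-1}2,\qquad\Sigma_t=1+\int_0^te^{-\theta(t-s)}\dif S_s .
\]
The integral has the law of a bounded multiple of $S_1$, so
\begin{equation}\label{tail}
\PP(\Sigma_t>u)\le Cu^{-\alpha/2},\qquad t\ge0,\ u>0.
\end{equation}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{L:mom}
We have $|b|\le C\sqrt d\,V$ and, for $0\le s\le t$,
\[
\E^SV(X_{s,t})^2\le e^{-\theta t}V(x)^2+C\Sigma_t .
\]
In particular, $P_tV^q\le e^{-q\theta t/2}V^q+C_q$ for $0<q<\alpha$.
\end{lemma}

\begin{lemma}\label{L:harnack}
Let $P^S_{s,t}$ be the transition kernel of \eqref{SDE} given $S$. For $s<t$ and $y,y'\in\R^d$,
\[
\KL\big(P^S_{s,t}(y,\cdot)\,\big\|\,P^S_{s,t}(y',\cdot)\big)\le\frac{\Lambda^2e^{2L(t-s)}|y-y'|^2}{2(S_t-S_s)} .
\]
\end{lemma}

\begin{lemma}\label{L:mix}
There is a unique invariant probability measure $\nu$, and $\nu(V^q)\le C_q$ for $q<\alpha$. There are $0<c_0\le c_1\le1$ such that, with $\rho=c_0d^{-\alpha/2}$, every signed measure $\sigma$ of total mass zero satisfies
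\[
\|\sigma P_t\|_0\le Ce^{-\rho t}\|\sigma\|_p,\qquad
\|\sigma P_t\|_1\le Ce^{-c_1t}\|\sigma\|_1+Ce^{-\rho t}\|\sigma\|_p .
\]
\end{lemma}

The next estimate is of first order in the step although $b$ is only Lipschitz. It holds path by path in $S$.

\begin{lemma}\label{L:strong}
Let $s<t\le s+2$ be grid points, and let the grid have mesh at most $h$ in $[s,t]$. Then
\[
\E^S|X_{s,t}-Y_t|^2\le Ch^2\big(d\,(S_t-S_s)+(t-s)^2\,\E^S|b(Y_s)|^2\big).
\]
\end{lemma}

The last lemma describes how errors accumulate. They add up like $\alpha$-stable variables for \eqref{EM}, and like square integrable variables for the refined scheme.

\begin{lemma}\label{L:epoch}
Let $s<t\le t_n$ be nodes, let $\gamma$ be the largest $\gamma_k$ used in $[s,t]$, and let $t'\in[t,t+2]$. Put
\[
\sigma=\Law(X_{t,t'})-\Law(X_{s,t'}),\qquad\vartheta=\sqrt d\,\gamma\log(1/\gamma_n),\qquad N=1+t-s .
\]
\begin{itemize}
\item[(i)] For the scheme \eqref{EM},
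$\|\sigma\|_p\le CV(x)^2\vartheta N^{1/\alpha}$ and $\|\sigma\|_1\le CV(x)^2(\vartheta N^{1/\alpha})^{\alpha-1}$.
\item[(ii)] For the refined scheme, $\|\sigma\|_1\le CV(x)^2\vartheta N^{1/2}$.
\end{itemize}
\end{lemma}

\subsection{Proof of Theorem \ref{T:upper}}

For $i\ge0$ let $\tau_i$ be the last node not exceeding $(t_n+1-2^i)\vee0$, so that $\tau_0=t_n$. For each $i$ with $\tau_i>0$, put
\[
\tau_i'=(\tau_i+2)\wedge t_n,\qquad\sigma_i=\Law(X_{\tau_i,\tau_i'})-\Law(X_{\tau_{i+1},\tau_i'}).
\]
For both schemes, $Y_{t_k}$ is determined by the L\'evy process $(S,Z)$ up to time $t_k+2$. Hence the Markov property gives
\begin{equation}\label{telescope}
\Law(Y_{t_n})-\nu=(\delta_x-\nu)P_{t_n}+\sum_i\sigma_iP_{t_n-\tau_i'} .
\end{equation}
By Lemma \ref{L:mix}, the first term has $\|\cdot\|_1$-norm at most $CV(x)e^{-\rho t_n}$.

We have $t_n-\tau_i'\ge2^i-3$ and $t_n-\tau_{i+1}\le2^{i+1}$. By \eqref{steps} and $\omega\le\rho/4$, Lemma \ref{L:epoch} applies to $\sigma_i$ with
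\begin{equation}\label{param}
\vartheta\le\sqrt d\,\hat\gamma_n\,e^{\rho2^{i-1}},\qquad N\le2^{i+2}.
\end{equation}
Note that $\sum_{i\ge0}2^{ai}e^{-\rho2^{i-1}}\le C_a\rho^{-a}$ for $a>0$, and that $\rho^{-1/\alpha}=C\sqrt d$. Since $\rho\le c_1$, we obtain
\begin{align*}
\sum_ie^{-\rho2^i}\|\sigma_i\|_p&\le CV(x)^2\sqrt d\,\hat\gamma_n\,\rho^{-1/\alpha}\le CV(x)^2d\,\hat\gamma_n,\\
\sum_ie^{-c_12^i}\|\sigma_i\|_1&\le CV(x)^2(\sqrt d\,\hat\gamma_n)^{\alpha-1}.
\end{align*}
Applying the two inequalities of Lemma \ref{L:mix} to \eqref{telescope} gives \eqref{mainTV} and, since $W_1\le\sqrt d\,\|\cdot\|_1$, also \eqref{mainW}. \qed

\subsection{Proof of Theorem \ref{T:refined}}

Since $\Theta_t\le\Sigma_t$ and $\alpha>1$, \eqref{tail} gives $\E M_k\le C$. This bounds the cost. By \eqref{param} and Lemmas \ref{L:mix} and \ref{L:epoch}(ii), the sum in \eqref{telescope} has $\|\cdot\|_1$-norm at most
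\[
C\sum_ie^{-\rho2^i}\|\sigma_i\|_1\le CV(x)^2\sqrt d\,\hat\gamma_n\,\rho^{-1/2}\le CV(x)^2d^{\frac12+\frac\alpha4}\hat\gamma_n .
\]
The norm $\|\cdot\|_1$ controls both distances in the statement. \qed

\section{Proof of the auxiliary lemmas in Section \ref{S2}}\label{S3}

Since $b$ is Lipschitz and the noise is additive, Euler schemes converge pathwise to the solution as the mesh tends to zero. We use this several times.

\subsection{Proof of Lemma \ref{L:mom}}

Testing Assumption \ref{A1} at the point of norm $\sqrt d$ in the direction of $b(0)$ gives $|b(0)|\le(K+L)\sqrt d$. Hence $|b|\le C\sqrt d\,V$. For $h\le\gamma_*$,
\[
|y+hb(y)|^2\le(1-2\theta h+2L^2h^2)|y|^2+Chd\le e^{-\theta h}|y|^2+Chd .
\]
Given $S$, a noise increment is centred and adds at most $\Lambda^2d$ times the increment of $S$ to the second moment. Iteration proves the bound for every Euler scheme of mesh at most $\gamma_*$ whose grid depends only on $S$. Letting the mesh tend to zero on $[s,t]$ and using Fatou's lemma gives it for $X_{s,t}$. The last assertion follows from Jensen's inequality and \eqref{tail}. \qed

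\subsection{Proof of Lemma \ref{L:harnack}}

Take a partition $s=r_0<\dots<r_m=t$ and let $f_k(z)=z+(r_k-r_{k-1})b(z)$. Starting from $y$ and $y'$, define
\[
y_k=f_k(y_{k-1})+A(Z_{r_k}-Z_{r_{k-1}}),\qquad y_k'=f_k(y'_{k-1})+A(Z_{r_k}-Z_{r_{k-1}})+v_k,
\]
where
\[
v_k=\frac{S_{r_k}-S_{r_{k-1}}}{S_t-S_{r_{k-1}}}\big(f_k(y_{k-1})-f_k(y'_{k-1})\big).
\]
By induction, $|y_k-y_k'|\le e^{L(r_k-s)}|y-y'|(S_t-S_{r_k})/(S_t-S_s)$. Thus $y_m'=y_m$, and
\[
|v_k|\le e^{L(t-s)}|y-y'|\,\frac{S_{r_k}-S_{r_{k-1}}}{S_t-S_s}.
\]
Given $S$, the relative entropy of the chain $(y'_k)$ with respect to the unshifted chain from $y'$ is at most $\sum_k\Lambda^2\E^S|v_k|^2/(2(S_{r_k}-S_{r_{k-1}}))$. This proves the bound for the Euler kernels. It passes to the limit by lower semicontinuity. \qed

\subsection{Proof of Lemma \ref{L:mix}}

Let $U=V^p$. By Lemma \ref{L:mom} there are constants $T$ and $B\ge1$ with $P_TU\le U/2+B$. Fix $y,y'$ and put $u=U(y)+U(y')$.

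If $u\le8B$, then $|y-y'|^2\le Cd$. By Lemma \ref{L:harnack} and Pinsker's inequality, there is a constant $C'$ such that the two conditional laws at time $T$ are at $\|\cdot\|_0$-distance at most $1$ on $\{S_T\ge C'd\}$. Therefore
\[
\|(\delta_y-\delta_{y'})P_T\|_0\le2-a,\qquad a:=\PP(S_T\ge C'd)\ge cd^{-\alpha/2}.
\]
Let $\beta=a/(4B)$. The integral of $1+\beta U$ against $|(\delta_y-\delta_{y'})P_T|$ is at most $2-a/2+\beta u/2$ if $u\le8B$, and at most $2+3\beta u/4$ if $u>8B$. In the second case $\beta u>2a$, so both bounds are at most $(1-a/8)(2+\beta u)$.

Integrate this against the normalized product of the positive and negative parts of $\sigma$. We find that $P_T$ contracts the norm $\|\cdot\|_0+\beta\|\cdot\|_p$ by the factor $1-a/8$ on measures of mass zero. Hence $\|\sigma P_t\|_0\le Ce^{-2\rho t}\|\sigma\|_p$ if $c_0$ is small. The fixed point theorem gives $\nu$. The convergence $\delta_yP_t\to\nu$ for every $y$ gives uniqueness and, with Lemma \ref{L:mom}, the moment bounds. Finally, Lemma \ref{L:mom} gives
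\[
\|\sigma P_t\|_1\le e^{-\theta t/4}\|\sigma P_{t/2}\|_1+C\|\sigma P_{t/2}\|_0\le Ce^{-\theta t/4}\|\sigma\|_1+Ce^{-\rho t}\|\sigma\|_p .
\]
Take $c_1=1\wedge(\theta/4)$ and decrease $c_0$ if necessary. \qed

\subsection{Proof of Lemma \ref{L:strong}}

Condition on $S$ and $Y_s=y$, and shift time so that $s=0$. The noise is then $N_r=AW_{\ell_r}$, with $\ell$ deterministic, strictly increasing and $\ell_0=0$. Write $X$ for the solution from $y$. We have
\[
X_t-Y_t=D_t+\int_0^t\big(b(X_{\underline r})-b(Y_{\underline r})\big)\dif r,\qquad D_t=\int_0^t\big(b(X_r)-b(X_{\underline r})\big)\dif r .
\]
By Gronwall's lemma it suffices to prove, for every grid point $t\le2$, that
\begin{equation}\label{quad}
\|D_t\|_{L^2}\le Ch\big(\sqrt{d\ell_t}+t|b(y)|\big).
\end{equation}
Mollify $b$, and replace $\ell$ by its piecewise linear interpolations on partitions of vanishing mesh that contain the grid. The corresponding solutions converge at the grid points and at almost every time. By Fatou's lemma we may therefore assume that $b$ is smooth with bounded derivatives and that $\ell$ is piecewise linear.

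\emph{Step 1: entropy.} Let $\mathsf h$ denote differential entropy. We claim that
\begin{equation}\label{entropy}
\big|\mathsf h(X_r)-\tfrac d2\log\ell_r\big|\le Cd,\qquad0<r\le2 .
\end{equation}
The $L^2$-distance from $X_r$ to the noiseless solution is at most $C\sqrt{d\ell_r}$. Since Gaussian laws maximize entropy, the upper bound follows.

For the lower bound, take an Euler scheme on $[0,r]$ with a small step $\eps$, and let $E_k=\exp(2\mathsf h/d)$ at its $k$-th iterate. The map $z\mapsto z+\eps b(z)$ is a diffeomorphism with Jacobian at least $(1-L\eps)^d$. The entropy power inequality \cite[Chapter 17]{CT} says that $\exp(2\mathsf h/d)$ is superadditive over independent summands. Hence
\[
E_k\ge(1-L\eps)^2E_{k-1}+2\pi e\Lambda^{-2}(\ell_{k\eps}-\ell_{(k-1)\eps}),
\]
and the final value is at least $c\ell_r$. Entropy is upper semicontinuous under $L^2$-convergence, which proves \eqref{entropy}.

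\emph{Step 2: forward and backward martingales.} Let $w(r)\in[0,h]$ be the time from $r$ to the next grid point. Then $D_t=\int_0^tw(r)\,\dif b(X_r)$, where the integral is defined pathwise by integration by parts. Fix $0<u<v\le t$ with $\ell_v=2\ell_u$, and put
\[
G=\int_u^vw\,\dif b(X_r)-\int_u^vw\,(\nabla b\,b)(X_r)\dif r,\qquad
B=\frac12\int_u^vw\sum_{i,j}(AA^\top)_{ij}\,\partial_{ij}b(X_r)\,\dif\ell_r .
\]
Let $\varsigma=h^2L^2\Lambda^2\ell_u$. By It\^o's formula $G-B=\int_u^vw\nabla b(X_r)\dif N_r$, so $\E|G-B|^2\le\varsigma d$.

Now set $\hat X_r=X_{v-r}$ and $\hat N_r=N_{v-r}-N_v$ for $0\le r\le v-u$. Then
\[
\hat X_r=X_v-\int_0^rb(\hat X_{r'})\dif r'+\hat N_r ,
\]
so $G$ and $B$ are Borel functions of $(X_v,\hat N)$. Let $\mathbb Q$ be the product of the laws of $X_v$ and $\hat N$. Under $\mathbb Q$, the process $\hat N$ is a martingale independent of the initial value of $\hat X$. It\^o's formula for $\hat X$ gives
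\[
-(G+B)=\int_0^{v-u}w(v-r)\nabla b(\hat X_r)\,\dif\hat N_r\qquad\mathbb Q\text{-a.s.}
\]
Consequently $\E_{\mathbb Q}e^{\langle\xi,G+B\rangle}\le e^{\varsigma|\xi|^2/2}$ for all $\xi\in\R^d$. Averaging over a centred Gaussian $\xi$ with covariance $I/(2\varsigma)$ yields $\E_{\mathbb Q}e^{|G+B|^2/(4\varsigma)}\le2^{d/2}$. The variational formula for relative entropy now gives, under the original law,
\[
\E|G+B|^2\le4\varsigma\big(\mathcal I+\tfrac d2\log2\big),\qquad
\mathcal I=\KL\big(\Law(X_v,\hat N)\,\|\,\mathbb Q\big)=\mathsf h(X_v)-\mathsf h(X_v\,|\,\hat N).
\]
The variable $X_u$ is independent of $\hat N$. Given $\hat N$, the map $X_u\mapsto X_v$ is a diffeomorphism with Jacobian at least $e^{-2Ld}$. Thus $\mathsf h(X_v|\hat N)\ge\mathsf h(X_u)-2Ld$, and \eqref{entropy} gives $\mathcal I\le Cd$. Since $2G=(G-B)+(G+B)$, we conclude that $\|G\|_{L^2}\le Ch\sqrt{d\ell_u}$.

\emph{Step 3: summation.} Sum this bound over the intervals on which $\ell$ goes from $2^{-j}\ell_t$ to $2^{1-j}\ell_t$, $j\ge1$. We get
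\[
\Big\|D_t-\int_0^tw\,(\nabla b\,b)(X_r)\dif r\Big\|_{L^2}\le Ch\sqrt{d\ell_t}.
\]
Gronwall's lemma gives $\|b(X_r)\|_{L^2}\le C(|b(y)|+\sqrt{d\ell_t})$ for $r\le t$, and \eqref{quad} follows. \qed

\subsection{Proof of Lemma \ref{L:epoch}}

\emph{Step 1: blocks.} Let $t-g$ be the node preceding $t$. We cut $[s,t)$ into blocks. The interval $[t-g,t)$ is cut into \emph{final} blocks of lengths $g/2,g/4,\dots$, in this order. The interval $[s,t-g]$ is cut from right to left. A block with right end $u$ has as its left end the last node not exceeding $s\vee(u-1\wedge(t-u))$. It is \emph{long} if $t-u\ge1$ and \emph{short} otherwise. By \eqref{steps} its length is at most $\frac54\wedge5(t-u)$. Unless it is the leftmost block, its length is at least $1\wedge(t-u)$.

Number the blocks $[s_{j-1},s_j]$, $j\ge1$, from left to right. Write $l_j=s_j-s_{j-1}$ and $\Delta_jS=S_{s_j}-S_{s_{j-1}}$. Then $l_j\le Cl_{j+1}$ for all $j$, and $l_{j+1}\ge c$ if block $j$ is long. There are at most $N$ long blocks and at most $C\log(1/\gamma_n)$ short ones.

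\emph{Step 2: relative entropy.} Let $\chi_j=X_{s_{j-1},s_j}$ and $H_j=\KL(\Law^S(\chi_j)\|\Law^S(X_{s,s_j}))$, so that $H_1=0$. Compare the laws of the pairs $(\chi_j,\chi_{j+1})$ and $(X_{s,s_j},X_{s,s_{j+1}})$. Given $S$ and the past, $\chi_{j+1}$ has law $P^S_{s_j,s_{j+1}}(Y_{s_j},\cdot)$. The chain rule, convexity of relative entropy and Lemma \ref{L:harnack} give
\begin{align*}
H_{j+1}&\le H_j+\E^S\KL\big(P^S_{s_j,s_{j+1}}(Y_{s_j},\cdot)\,\|\,P^S_{s_j,s_{j+1}}(\chi_j,\cdot)\big)\\
&\le H_j+C\,\E^S|\chi_j-Y_{s_j}|^2/\Delta_{j+1}S .
\end{align*}
Let $m_j=1$ for \eqref{EM}. For the refined scheme, let $m_j$ be the smallest $M_k$ among the steps overlapping block $j$. The last term above is at most $CV(x)^2d\gamma^2\xi_j$, where
\[
\xi_j=\begin{cases}
\dfrac{\Delta_jS+l_j^2\Sigma_{s_j}}{m_j^2\,\Delta_{j+1}S}&\text{for long and short blocks},\\[3mm]
\dfrac{l_j^2}{g^2}\cdot\dfrac{S_{s_j}-S_{t-g}+g^2\Sigma_{s_j}/m_j^2}{\Delta_{j+1}S}&\text{for final blocks}.
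\end{cases}
\]
The first line follows from Lemmas \ref{L:strong} and \ref{L:mom}. The second follows from Lemma \ref{L:mom} and the Gronwall bound $|\chi_j-Y_{s_j}|\le C\int_{s_{j-1}}^{s_j}|Y_r-Y_{\underline r}|\dif r$. In both we use $\Sigma_r\le C\Sigma_{r'}$ for $r\le r'\le r+2$.

Almost surely $S$ is continuous at $t$, so $\chi_j\to Y_t$ and $X_{s,s_j}\to X_{s,t}$. Use lower semicontinuity, and then apply the kernel $P^S_{t,t'}$ to both laws. With $\Xi=\sum_j\xi_j$ we obtain
\[
\KL\big(\Law^S(X_{t,t'})\,\|\,\Law^S(X_{s,t'})\big)\le CV(x)^2d\gamma^2\,\Xi .
\]
For probability measures $\mu,\mu'$ we have $\int(\sqrt{\dif\mu}-\sqrt{\dif\mu'})^2\le2\wedge\KL(\mu\|\mu')$. The Cauchy--Schwarz inequality therefore gives $\|\mu-\mu'\|_q^2\le2(2\wedge\KL(\mu\|\mu'))\,(\mu+\mu')(V^{2q})$. Together with Lemma \ref{L:mom}, this yields
\begin{equation}\label{key}
\|\sigma\|_q\le CV(x)^2\,\E\Big[\big(1\wedge\gamma\sqrt{d\,\Xi}\big)\,\Sigma_{t'}^{q/2}\Big],\qquad0\le q\le1 .
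\end{equation}

\emph{Step 3: proof of (i).} The numerator of $\xi_j$ is independent of $\Delta_{j+1}S$, and $\E(\Delta_{j+1}S)^{-\alpha/2}=C/l_{j+1}$. By \eqref{tail},
\[
\PP(\xi_j>u)\le Ca_ju^{-\alpha/2},\qquad u>0,
\]
where $a_j=(l_j/g)^{\alpha-1}$ for final blocks and $a_j=1$ otherwise. Since $1<\alpha<2$,
\[
\PP(\Xi>u)\le u^{-1}\sum_j\E[\xi_j\wedge u]\le CN\log(1/\gamma_n)\,u^{-\alpha/2}.
\]
Hence $U=\Sigma_{t'}^{1/2}+(N\log(1/\gamma_n))^{-1/\alpha}\,\Xi^{1/2}$ satisfies $\PP(U>u)\le Cu^{-\alpha}$. With $\kappa=\vartheta N^{1/\alpha}$, the expectation in \eqref{key} is at most $\E[(1\wedge\kappa U)U^q]$. For $q=p$ this is at most $C\kappa$, because $1+p<\alpha$. For $q=1$ it equals
\[
\kappa\,\E[U^2;U\le1/\kappa]+\E[U;U>1/\kappa]\le C\kappa^{\alpha-1}.
\]

\emph{Step 4: proof of (ii).} Let $S'=S-J$, which is independent of $J$, and define $\Theta'$ as in \eqref{refine} with $S'$ in place of $J$. Then $\Sigma\le\Theta\Theta'$, and every moment of $\Theta'_r$ is bounded in $r$. Fix $a\in(1,\alpha)$. For an interval $I$ of length $l\le2$ and every $m<\infty$,
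\begin{equation}\label{facts}
\big\|\sqrt{S'_l}\big\|_{L^a}\le Cl^{1/\alpha},\quad
\big\|1/\sqrt{S'_l}\big\|_{L^m}\le C_ml^{-1/\alpha},\quad
\E\big[\sqrt{\Theta_{t'}};\,J\text{ jumps in }I\big]\le Cl .
\end{equation}
The first bound follows from $S'\le S$. The second holds because $S'_l$ is distributed as $S_l$ conditioned on the event $\{J_l=0\}$, of probability at least $c$. For the third, separate the jumps inside and outside $I$, and use $\E\sqrt{J_l}\le Cl\int_1^\infty u^{-(1+\alpha)/2}\dif u\le Cl$.

By \eqref{facts}, the event that $J$ jumps in $[t-g,t]$ contributes at most $Cg$ to the expectation in \eqref{key} with $q=1$. By \eqref{refine} we have $m_j^2\ge c\,\Theta_{s_j}\ge c'\Delta_jJ$. Outside that event, therefore, $\xi_j\le C\xi'_j$ with
\[
\xi_j'=\begin{cases}
\dfrac{\Delta_jS'+l_j^2\Theta'_{s_j}+\one_{\{\Delta_jJ>0\}}}{\Delta_{j+1}S'}&\text{for long and short blocks},\\[3mm]
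\dfrac{l_j^2}{g^2}\cdot\dfrac{S'_{s_j}-S'_{t-g}+g^2\Theta'_{s_j}}{\Delta_{j+1}S'}&\text{for final blocks}.
\end{cases}
\]
Use independence of $J$ and $S'$, H\"older's inequality and \eqref{facts}. They show that $\E\sqrt{\xi_j'\Theta_{t'}\Theta'_{t'}}$ is at most $C$ for a short block, and at most $C(l_j/g)^{1-1/\alpha}$ for a final block. For a long block, replace the indicator by $1$. This bounds $\xi'_j$ by a function of $S'$ with mean at most $C$. By independence and the Cauchy--Schwarz inequality,
\[
\E\Big[\Big(\sum_{j\text{ long}}\xi_j'\Big)^{1/2}\sqrt{\Theta_{t'}\Theta'_{t'}}\Big]\le C\sqrt N .
\]
Since the square root is subadditive, the expectation in \eqref{key} is at most
\[
Cg+C\gamma\sqrt d\,\big(\sqrt N+\log(1/\gamma_n)\big)\le C\vartheta\sqrt N .
\]
This proves (ii). \qed

\appendix

\section{Lower bound for the order: proof of Theorem \ref{T:order}}\label{AppA}

In both appendices $Y$ is the scheme \eqref{EM}, a subscript $k$ refers to time $t_k$, and $\Delta_k$ denotes an increment over $[t_{k-1},t_k]$. Constants may depend on $\eta$.

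\subsection{The drift}

Let $\eps>0$ be small, $\delta=20\eps$ and $\lambda=(1-3\delta)/\eps$. Take $R_1$ large and $R_{i+1}=R_i^{1+6\eps}$. Choose a smooth $\chi:\R\to[0,1]$ that equals $1$ on each $[R_i^{1-\eps}/4,R_i]$, vanishes outside $\bigcup_i[R_i^{1-\eps}/8,2R_i]$, and satisfies $|\chi^{(m)}(r)|\le C_m(1+|r|)^{-m}$. It vanishes on $[2R_i,R_i^{1+4\eps}]$. Let $\psi$ be smooth and non-decreasing, equal to the identity on $[-1,1]$, with $\psi'=0$ outside $[-2,2]$. For $(r,u)\in\R^2$ put
\begin{gather*}
\phi(r)=(1+r^2)^{(1-\eps)/2},\qquad w=u-\phi(r),\\
F(w,r)=-\lambda w+2\lambda\chi(r)\phi(r)\psi\big(w/\phi(r)\big),\qquad
b(r,u)=\big(-r,\ -r\phi'(r)+F(w,r)\big).
\end{gather*}
All derivatives of $b$ are bounded, and $b(r,u)=(-r,-\lambda u)+O(\phi(r))$. So Assumption \ref{A1} holds. Along the flow of $b$ we have $\dot r=-r$ and $\dot w=F(w,r)$. Moreover,
\begin{equation}\label{linear}
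F(w,r)=a(r)w,\quad a(r):=\lambda(2\chi(r)-1),\qquad\text{if }\chi(r)=0\text{ or }|w|\le\phi(r).
\end{equation}
Thus the curve $\{w=0\}$ is invariant, and it alternately attracts and repels.

Let $R$ be the smallest $R_i$ with $R_i^{1-4\delta}\ge1/\gamma_n$. For small $\gamma_n$ we have $R\le\gamma_n^{-(1+6\eps)/(1-4\delta)}$. Put $r_*=R^{1-\eps}$, $\varrho=R^{1-\delta}$, $\pi_R=R^{-\alpha(1+2\eps)}$ and
\[
G=\{r_*\le r\le2r_*,\ |w|\le\varrho\},\qquad G'=\{r_*/2\le r\le4r_*,\ |w|\le2\varrho\}.
\]
Note that $\varrho=o(\phi(r_*))$. We shall prove that, as $R\to\infty$,
\begin{equation}\label{twosets}
\nu(G)\ge c\pi_R,\qquad\PP(Y_{t_n}\in G')=o(\pi_R).
\end{equation}
The distance from $G$ to the complement of $G'$ is at least $c\varrho$. So \eqref{twosets} gives
\[
W_1(\Law(Y_{t_n}),\nu)\ge c\varrho\pi_R=cR^{-(\alpha-1+\delta+2\alpha\eps)},
\]
and the theorem follows by taking first $\eps$ and then $\gamma_0$ small.

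\subsection{The invariant measure}

Let $D=\{\frac54\le r/R^{1+2\eps}\le\frac74,\ |u|\le R^{1+3\eps}\}$. The first marginal of $\nu$ is a symmetric $\alpha$-stable law, and $\nu$ has all moments of order below $\alpha$. Hence $\nu(D)\ge c\pi_R$.

Start \eqref{SDE} in $D$ and run it for the time $\tau=3\eps\log R$. By It\^o's formula,
\[
\dif w_t=F(w_t,r_t)\dif t+\dif\zeta_t,\qquad\zeta_t=Z^u_t-\int_0^t\phi'(r_{s-})\dif Z^r_s+O([Z^r]_t).
\]
Since $\E^S\sup_{t\le\tau}(|\zeta_t|+|Z_t|)\le C(1+S_\tau)$, this supremum is at most $R^\delta$ with probability $1-o(1)$, uniformly over $D$. On that event $r_t=e^{-t}r_0+O(R^\delta)$. In particular $r_\tau\in[r_*,2r_*]$, and $\chi(r_t)=0$ for $t\le2\eps\log R-C$.

Let $\bar w$ solve $\dif\bar w_t=a(r_t)\bar w_t\dif t+\dif\zeta_t$ with $\bar w_0=w_0$. For $s\le t\le\tau$ we have $\exp\int_s^ta\le CR^{\lambda\eps}=CR^{1-3\delta}$. If $\chi(r_t)>0$, then also $\exp\int_0^ta\le CR^{-\lambda\eps}$. At such times, integration by parts gives
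\[
|\bar w_t|\le CR^{3\eps+3\delta}+CR^{1-2\delta}\log R\le\varrho .
\]
By \eqref{linear} and uniqueness, $w=\bar w$. So $P_\tau(\cdot,G)\ge1/2$ on $D$, and invariance gives the first half of \eqref{twosets}.

\subsection{The scheme}

The \emph{window} is the set of steps with $t_n-5\eps\log R<t_k\le t_n$. It fits in $[0,t_n]$ because $t_n\ge\log(1/\gamma_n)$. By \eqref{steps}, its step sizes lie in $[R^{4\delta-1},R^{-1/2}]$. With $\bar r_k=(1-\gamma_k)r_{k-1}$, the scheme reads
\begin{equation}\label{recA}
r_k=\bar r_k+\Delta_kZ^r,\qquad w_k=w_{k-1}+\gamma_kF(w_{k-1},r_{k-1})+\beta_k+\zeta_k,
\end{equation}
where
\[
\beta_k=\phi(r_{k-1})-\gamma_kr_{k-1}\phi'(r_{k-1})-\phi(\bar r_k),\qquad\zeta_k=\Delta_kZ^u+\phi(\bar r_k)-\phi(r_k).
\]
For large positive $r_{k-1}$, Taylor's formula gives $\beta_k\asymp\gamma_k^2r_{k-1}^{1-\eps}$. This positive term pushes the scheme off the curve.

\emph{Step 1: reduction to a single large increment.} We discard several events of probability $o(\pi_R)$. Apply Lemma \ref{L:mom} at $O(\log R)$ nodes at most one time unit apart, and Gronwall's lemma between them. It follows that
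\begin{equation}\label{apriori}
|Y_{t_k}|\le R^{1+3\eps}\quad\text{throughout the window, including its initial node,}
\end{equation}
except with probability $R^{-\alpha(1+3\eps)+o(1)}$.

Let $E$ be the event that $S$ increases by at least $R^{2-3\eps}$ over the window. Outside $E$, \eqref{apriori} and a Gaussian tail bound give $|r_n|\le R^{1-2\eps}+R^{1-3\eps/2}\log R<r_*/2$, except with superpolynomially small probability. We may therefore work on $E$, and
\begin{equation}\label{probE}
\PP(E)\le CR^{-\alpha(1-3\eps/2)}\log R .
\end{equation}
Let $j$ be the first step at which the increase of $S$ in the window exceeds $R^{\delta/2}$. On $E$, the increase up to step $j$ or the increase after it is at least $R^{2-3\eps}/2$. By the strong Markov property, the probability that $E$ holds and that the increase after step $j$ exceeds $R^{\delta/2}$ is at most
\[
CR^{-\alpha(1-3\eps/2)}R^{-\alpha\delta/4}\log^2R=o(\pi_R).
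\]
We discard this event, so that $\Delta_jS\ge R^{2-3\eps}/2$. Finally,
\[
\zeta_k=\Delta_kZ^u-\phi'(\bar r_k)\Delta_kZ^r+O(|\Delta_kZ|^2),
\]
and the window has at most $R$ steps. Given $S$, Gaussian and exponential martingale bounds show that all partial sums of $\Delta_kZ$ and of $\zeta_k$ over $k>j$ are at most $R^\delta$ in norm, except with superpolynomially small probability.

\emph{Step 2: linearization.} Suppose that no discarded event occurs and that $Y_{t_n}\in G'$. Solving the recursion for $r$ backwards gives $r_k\ge r_*/4$ and $r_k\asymp r_*e^{t_n-t_k}$ for $j\le k\le n$. Put $t_*=t_n-\eps\log R$. By \eqref{apriori} there is a constant $C_0$ such that, for these $k$,
\[
\chi(r_k)=1\ \text{ if }t_k\ge t_*+C_0,\qquad\chi(r_k)=0\ \text{ if }t_k\le t_*-C_0 .
\]
Let $\Pi_k=\prod_{l=k+1}^n(1+\gamma_la(r_{l-1}))$. The squares of the steps in the window have sum $o(1)$. Hence $\Pi_k\le CR^{1-3\delta}$ for all $k\ge j$, and $\Pi_k\asymp e^{\lambda(t_n-t_k)}$ if in addition $t_k\ge t_*-C_0$.

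Replace $F$ by $a(r)w$ in \eqref{recA} and solve backwards from $w_n$. The solution is
\[
\bar w_k=\Pi_k^{-1}\Big(w_n-\sum_{l>k}\Pi_l(\beta_l+\zeta_l)\Big),\qquad j\le k\le n.
\]
For $t_k\ge t_*-C_0$, summation by parts gives $|\bar w_k|\le C(\varrho+R^{1/2}\log R)\le\phi(r_k)$. By \eqref{linear}, $\bar w$ solves \eqref{recA} itself. Each map $w\mapsto w+\gamma_kF(w,r)$ is strictly increasing, so $\bar w=w$. Therefore
\begin{equation}\label{tube}
|\Pi_jw_j+H|\le2\varrho,\qquad H:=\sum_{l>j}\Pi_l(\beta_l+\zeta_l).
\end{equation}

We claim that $\Pi_j\ge cR^{-3\eps}$. If $t_j\ge t_*$, then $\Pi_j\ge c$. If $t_j<t_*$, we use that all $\beta_l$ with $l>j$ are positive, and keep those with $t_l\in[t_*,t_*+1]$. This gives
\[
H\ge cR^{1-3\delta}\gamma_nR^{1-\eps}-CR^{1-2\delta}\log R\ge2R .
\]
Since $|w_j|\le2R^{1+3\eps}$ by \eqref{apriori}, the claim follows from \eqref{tube}.

\emph{Step 3: anti-concentration.} Condition on $S$ and on all coordinates of the noise increments except $\Delta_jZ^u$. This fixes $\Pi_j$ and $H$, while $w_j$ is Gaussian with variance $\Delta_jS\ge R^{2-3\eps}/2$. When $\Pi_j\ge cR^{-3\eps}$, the conditional probability of \eqref{tube} is at most
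\[
C\varrho R^{3\eps}R^{-1+3\eps/2}\le CR^{-15\eps}.
\]
Multiplied by \eqref{probE}, this is $o(\pi_R)$. The second half of \eqref{twosets} follows. \qed

\section{Lower bound for the dimension: proof of Theorem \ref{T:dim}}\label{AppB}

\subsection{The drift}

Put $\delta=\eta/20$, $\eps=\delta(2-\alpha)/30$, $\lambda=1/\eps$, and
\[
T=d^{\alpha(1/2-\eps)},\qquad R=d^{1-4\eps},\qquad\mu=d^{-1+10\delta}.
\]
All asymptotics are as $d\to\infty$. We first assume $t_n>2T$. The \emph{window} is now the set of steps with $t_n-2T<t_k\le t_n$. By \eqref{steps}, its step sizes lie in $[\gamma_n,2\gamma_n]$. In particular $\gamma_n\ge T/n$, so either hypothesis of the theorem gives $\gamma_n\ge\mu$. Let $\varpi=(\mu/\gamma_n)^{1/2}\le1$.

Write a point of $\R^d$ as $(u,z^1,z^2,y)$, where $u\in\R$, $z^1,z^2\in\R^m=\mathbb C^{m/2}$, $m=2\lfloor(d-1)/4\rfloor$, and $y$ collects the remaining coordinates. Let $z=(z^1,z^2)$, let $\psi$ be the projection of $\R$ onto $[-\sqrt d,\sqrt d]$, and put
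\begin{gather*}
\phi(z)=\frac{|z^1|-|z^2|}{2\lambda},\qquad w=u+\phi(z),\qquad\chi(z)=1\wedge(2-|z|/R)^+,\\
F(w,\chi)=-\lambda w+2\lambda\chi\psi(w),\qquad
b=\big(\phi(z)+F(w,\chi(z)),\ (-1+i\varpi)z^1,\ -z^2,\ -y\big).
\end{gather*}
Since $R\ge\sqrt d$, this drift has a Lipschitz constant $L\ge\lambda$ depending only on $\lambda$. Its first component differs from $-\lambda u$ by at most $|z|+2\lambda\sqrt d$. Hence Assumption \ref{A1} holds with $\theta=1/2$ and $K=2\lambda$. As $\lambda\gamma_*\le1$, the maps $v\mapsto v+\gamma_kF(v,\chi)$ are non-decreasing.

In the SDE, replace $z^1_t$ by $e^{-i\varpi t}z^1_t$. By rotational invariance of the noise, the result solves the SDE with $\varpi=0$, and $u_t$ is unchanged. For $\varpi=0$ the drift commutes with the isometry $(u,z^1,z^2,y)\mapsto(-u,z^2,z^1,y)$. So $u$ is symmetric under $\nu$. We shall show that the scheme started from $(\sqrt d,0,0,0)$ satisfies
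\begin{equation}\label{goal}
\PP(u_n\ge\sqrt d/3)\to1 .
\end{equation}
Testing against $\one_{\{u>0\}}$ and $u^+\wedge(\sqrt d/3)$ then proves the theorem.

\subsection{Typical behaviour of the noise}

Call a step of the window \emph{big} if $\Delta_kS\ge d^{1-\delta}$. Its \emph{episode} runs from $t_k$ to the first node after $t_k+\delta\log d$. Let $I=[t_n-T,t_n]$. With probability $1-o(1)$ the following hold.
\begin{itemize}
\item[(a)] The increments of $S$ in the window have sum at most $d^{1-\eps}$. Those that are not big have sum at most $d^{1-10\eps}$.
\item[(b)] Some step $j_0$ with $t_{j_0}\in I$ has $\Delta_{j_0}S\ge d^{1-3\eps}$.
\item[(c)] Every episode ends before $t_n$, and $S$ increases by at most $d^{2\delta}$ during it.
\end{itemize}
The first part of (a), and (b), follow from $T^{2/\alpha}=d^{1-2\eps}$. The second sum in (a) has mean at most $CTd^{(1-\delta)(1-\alpha/2)}\le Cd^{1-15\eps}$. For (c), the expected number of big steps is at most $Cd^{\alpha\delta/2}$, and each is followed by too large an increase with probability at most $Cd^{-\alpha\delta}\log d$. The expected number of big steps in the last $\delta\log d+1$ time units is $o(1)$.

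Put $a_k=1-\gamma_k+i\varpi\gamma_k$. Then $e^{-2\gamma_k}\le1-\gamma_k\le|a_k|\le e^{-\gamma_k/2}$, and in the window
\begin{equation}\label{gap}
|a_k|-(1-\gamma_k)\asymp\mu\gamma_k .
\end{equation}
Given $S$, the vector $z^i_k$ is centred Gaussian with covariance $\sigma_{i,k}^2I_m$, where
\[
\sigma_{1,k}^2=\sum_{j\le k}\Delta_jS\prod_{l=j+1}^k|a_l|^2,\qquad
\sigma_{2,k}^2=\sum_{j\le k}\Delta_jS\prod_{l=j+1}^k(1-\gamma_l)^2 .
\]
By \eqref{tail}, with probability $1-o(1)$ the steps before the window contribute at most $1/d$ to these sums for all $t_k\in I$. For $j$ in the window, \eqref{gap} gives
\[
0\le\prod_{l=j+1}^k|a_l|-\prod_{l=j+1}^k(1-\gamma_l)\le C\mu(t_k-t_j)e^{-(t_k-t_j)/2}\le C\mu .
\]
So (a) and the triangle inequality in $\ell^2$ give $|\sigma_{1,k}-\sigma_{2,k}|\le C\mu\sqrt d$ on $I$.

The window has polynomially many steps. By Gaussian concentration, with probability $1-o(1)$ all of them satisfy
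\[
\big||z^i_k|-\sqrt m\,\sigma_{i,k}\big|\le\sigma_{i,k}\log d,\qquad|\Delta_kZ|^2\le2d\,\Delta_kS .
\]
Since $\mu d=d^{\eta/2}=o(\sqrt d)$, it follows that with probability $1-o(1)$
\begin{equation}\label{small}
\max_{t_k\in I}|\phi(z_k)|+\sup_{s,t\in I}|Z^u_t-Z^u_s|=o(\sqrt d).
\end{equation}
On $I$ we then have $u_k=(1-\lambda\gamma_k)u_{k-1}+O(\gamma_k\sqrt d)+\Delta_kZ^u$. Lemma \ref{L:mom} gives $|u|\le d^{3/4}$ at the first node of $I$ with probability $1-o(1)$. So we may also assume that $|w_k|\le d/2$ on $I$.

Let $k\ge j_0$, let $j\le k$ be the last big step, and put $s=t_k-t_j$. By (a),
\[
e^{-4s}\Delta_jS\le\sigma_{i,k}^2\le e^{-s}d^{1-\eps}+2d^{1-10\eps}.
\]
This has three consequences.
\begin{itemize}
\item[(d)] During an episode, $|z^1_k|,|z^2_k|\ge d^{1-3\delta}$.
\item[(e)] If $j=j_0$ and $s\le\eps\log d+1$, then $\chi(z_k)=0$.
\item[(f)] If $s\ge8\eps\log d$, then $\chi(z_k)=1$.
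\end{itemize}

\subsection{The first coordinate of the scheme}

\emph{During an episode.} With $\bar z_k=(a_kz^1_{k-1},(1-\gamma_k)z^2_{k-1})$, the scheme gives
\[
w_k=w_{k-1}+\gamma_kF(w_{k-1},\chi(z_{k-1}))+\beta_k+\zeta_k,
\]
where
\[
\beta_k=\frac{|a_k|-(1-\gamma_k)}{2\lambda}\,|z^1_{k-1}|,\qquad\zeta_k=\Delta_kZ^u+\phi(z_k)-\phi(\bar z_k).
\]
Consider the episodes from step $j_0$ on. By \eqref{gap} and (d), $\beta_k\ge c\gamma_kd^{7\delta}$. By (d) again, $\zeta_k$ differs from $\Delta_kZ^u+\langle\nabla\phi(\bar z_k),z_k-\bar z_k\rangle$ by at most $Cd^{3\delta-1}|\Delta_kZ|^2\le Cd^{3\delta}\Delta_kS$. Given $S$, the linear terms form a martingale with conditionally Gaussian increments, of total variance at most $2d^{2\delta}$ per episode. Hence, with probability $1-o(1)$, the partial sums of $\zeta_k$ within every episode are $O(d^{5\delta})$.

Let $v_k$ be $w_k$ minus the sum of the $\zeta_l$ since the start of the episode. The function $F(\cdot,\chi)$ is $\lambda$-Lipschitz, so for large $d$
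\begin{equation}\label{recB}
v_k\ge v_{k-1}+\gamma_k\big(F(v_{k-1},\chi(z_{k-1}))+2\lambda\big).
\end{equation}
When $\chi=0$, this reads $v_k-2\ge(1-\lambda\gamma_k)(v_{k-1}-2)$. Since $v_{j_0}\ge-d/2$, (e) shows that $v$ reaches $[1,\infty)$ within time $\eps\log d+1$ in the episode of $j_0$.

In any episode, $v$ stays in $[1,\infty)$ once it is there, by monotonicity and $F(1,\chi)\ge-\lambda$. When in addition $\chi=1$, \eqref{recB} gives $v_k\ge e^{\lambda\gamma_k/2}(v_{k-1}\wedge\sqrt d)$. By (f) and $\delta\ge30\eps$, we get $v\ge\sqrt d$ at the end of the episode. Thus the episode of $j_0$, and every later episode that starts with $w\ge1$, ends with $u\ge(1-o(1))\sqrt d$.

\emph{Between episodes.} Consider the steps from the end $t'$ of such an episode up to and including the next big step, or up to $t_n$ if there is none. By (f), the drift is evaluated with $\chi=1$ in all of them. By \eqref{small}, $\bar u_k=u_k-(Z^u_{t_k}-Z^u_{t'})$ satisfies
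\[
\bar u_k\ge\bar u_{k-1}+\gamma_k\big(F(\bar u_{k-1},1)-o(\sqrt d)\big).
\]
Since $F(\sqrt d/2,1)=\lambda\sqrt d/2$, monotonicity keeps $\bar u_k\ge\sqrt d/2$. Hence $u_k,w_k\ge\sqrt d/3$ during these steps, and the next episode starts with $w\ge1$. Induction and (c) prove \eqref{goal}.

It remains to treat $t_n\le2T$. Take instead $b=(F(u,1),-z,-y)$, with the same constants and starting point. Then $u$ is again symmetric under $\nu$, and $\sup_{t\le2T}|Z^u_t|=o(\sqrt d)$ with probability $1-o(1)$. The argument of the last paragraph, with $t'=0$, gives \eqref{goal}. \qed

\begin{thebibliography}{99}

\bibitem{AC} J.~M.~Altschuler and S.~Chewi, \emph{Shifted composition III: local error framework for KL divergence}, arXiv:2412.17997.

\bibitem{Chak} M.~Chak, \emph{On theoretical guarantees and a blessing of dimensionality for nonconvex sampling}, arXiv:2411.07776.

\bibitem{CDSX} P.~Chen, C.-S.~Deng, R.~L.~Schilling and L.~Xu, \emph{Approximation of the invariant measure of stable SDEs by an Euler--Maruyama scheme}, Stochastic Process. Appl. 163 (2023), 136--167.

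\bibitem{CJXX} P.~Chen, X.~Jin, Y.~Xiao and L.~Xu, \emph{Approximation of the invariant measure for stable SDE by the Euler--Maruyama scheme with decreasing step-sizes}, arXiv:2310.05390.

\bibitem{CXZZ} P.~Chen, L.~Xu, X.~Zhang and X.~Zhang, \emph{$W_{\bf d}$-convergence rate of EM schemes for invariant measures of supercritical stable SDEs}, arXiv:2411.09949.

\bibitem{CT} T.~M.~Cover and J.~A.~Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.

\bibitem{DLQ} A.~Dassios, J.~W.~Lim and Y.~Qu, \emph{Exact simulation of a truncated L\'evy subordinator}, ACM Trans. Model. Comput. Simul. 30 (2020).

\bibitem{HM} M.~Hairer and J.~C.~Mattingly, \emph{Yet another look at Harris' ergodic theorem for Markov chains}, Seminar on Stochastic Analysis, Random Fields and Applications VI, Birkh\"auser, 2011, 109--117.

\bibitem{KT} A.~Kohatsu-Higa and P.~Tankov, \emph{Jump-adapted discretization schemes for L\'evy-driven SDEs}, Stochastic Process. Appl. 120 (2010), 2258--2285.

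\bibitem{LZ} T.~J.~Lyons and W.~Zheng, \emph{A crossing estimate for the canonical process on a Dirichlet space and a tightness result}, Ast\'erisque 157--158 (1988), 249--271.

\bibitem{PP} G.~Pag\`es and F.~Panloup, \emph{Unadjusted Langevin algorithm with multiplicative noise: total variation and Wasserstein bounds}, Ann. Appl. Probab. 33 (2023), 726--779.

\bibitem{PW} F.~Pedrotti and P.~A.~Whalley, \emph{Wasserstein mixing time of the unadjusted Langevin algorithm}, arXiv:2608.02430.

\bibitem{SGYZ} U.~\c{S}im\c{s}ekli, M.~G\"urb\"uzbalaban, S.~Y{\i}ld{\i}r{\i}m and L.~Zhu, \emph{Privacy of SGD under Gaussian or heavy-tailed noise: guarantees without gradient clipping}, arXiv:2403.02051.

\bibitem{WW} F.-Y.~Wang and J.~Wang, \emph{Harnack inequalities for stochastic equations driven by L\'evy noise}, J. Math. Anal. Appl. 410 (2014), 513--523.

\bibitem{Zhang} X.~Zhang, \emph{Derivative formulas and gradient estimates for SDEs driven by $\alpha$-stable processes}, Stochastic Process. Appl. 123 (2013), 1213--1228.

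\end{thebibliography}

\end{document}
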